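# Direct search from follower responses for bilevel programming problems under the constant rank condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bilevel programming problems with $n$ upper level variables in a box. The lower level problem is smooth and convex, and satisfies the Mangasarian-Fromovitz, constant rank and strong second order conditions. The follower is a black box which returns only an approximation of its optimal solution, to a requested tolerance. We prove an interpolation inequality for the nonsmooth solution function. It allows us to compute this function to uniform accuracy $\varepsilon$, and a globally $\varepsilon$-optimal point, from $O(\varepsilon^{-n/2})$ responses. This order is optimal. For $n\ge2$, a deterministic direct search method gets within distance $\varepsilon$ of an $\varepsilon$-Bouligand stationary point with $O(\varepsilon^{-2(n-1)/(n+1)})$ responses, and all accumulation points of its output are Bouligand stationary. Methods which see only the leader's objective values need at least of the order of $\varepsilon^{-n}$ and $\varepsilon^{-(n-1)}$ evaluations for these two tasks. So do methods which see the responses, if the constant rank condition is dropped. Only lower level solves are counted, and the constants depend on the dimensions and on the problem.

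**Keywords** Bilevel programming · Direct search algorithm · Parametric optimization · Constant rank constraint qualification · Bouligand stationary solution · Evaluation complexity

## 1 Introduction

In a bilevel programming problem a leader announces a decision $x$, a follower reacts with an optimal solution $y$ of a problem depending on $x$, and the leader's cost depends on both decisions. Often the leader does not know the follower's problem and can only observe the reaction. We ask how many such observations are needed to solve

$$F(x,y)\to\min_{x\in X},\qquad X=[0,1]^n, \tag{1.1}$$

where $y$ solves

$$f(x,y)\to\min_y,\qquad g(x,y)\le0,\qquad h(x,y)=0. \tag{1.2}$$

Here $F,f:\mathbb R^{n+m}\to\mathbb R$, $g:\mathbb R^{n+m}\to\mathbb R^p$ and $h:\mathbb R^{n+m}\to\mathbb R^q$. Any other box is reduced to $X$ by an affine change of variables.

We first recall three regularity conditions. For $w=(x,y)$ let $I(w)=\{i:g_i(w)=0\}$. Let $L=f+\lambda^\top g+\mu^\top h$ be the Lagrangian of (1.2), and let $\Lambda(w)$ be its set of Lagrange multipliers.

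**Definition 1.1** Let $y_\circ$ solve (1.2) for $x=x_\circ$, and put $w_\circ=(x_\circ,y_\circ)$.

- (MFCQ) holds at $w_\circ$ if $\nabla_yh(w_\circ)$ has full row rank and some $r$ in its kernel satisfies $\nabla_yg_i(w_\circ)r<0$ for all $i\in I(w_\circ)$.
- (SSOC) holds at $w_\circ$ if, for every $(\lambda,\mu)\in\Lambda(w_\circ)$, the matrix $\nabla^2_{yy}L(w_\circ,\lambda,\mu)$ is positive definite on the common kernel of $\nabla_yh(w_\circ)$ and of the $\nabla_yg_i(w_\circ)$ with $\lambda_i>0$.
- (CRCQ) holds at $w_\circ$ if every subfamily of the gradients $\nabla_yg_i(w)$, $i\in I(w_\circ)$, and $\nabla_yh_j(w)$, $j\le q$, has constant rank for $w$ near $w_\circ$.

**Assumption 1** *The function $F$ is $C^2$ and $f,g,h$ are $C^3$. With respect to $y$, the functions $f$ and $g_i$ are convex and $h$ is affine. For every $x$ in a neighborhood of $\hat X=[-1,2]^n$, problem (1.2) has an optimal solution at which (MFCQ), (SSOC) and (CRCQ) hold.*

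These are the regularity conditions of Mersha and Dempe [20]. Neither strict complementarity nor uniqueness of the multipliers is required. The optimal solution $y(x)$ is then unique, and

$$\mathcal F(x):=F(x,y(x))$$

is locally Lipschitz continuous and directionally differentiable [23]. In general it is neither smooth nor Clarke regular.

Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm induced by it, $B(x,r)$ is the closed ball in this norm, and $|\cdot|_2$ is the Euclidean norm.

**Definition 1.2** A point $x\in X$ is *$\varepsilon$-B-stationary* if $\mathcal F'(x;d)\ge-\varepsilon\|d\|$ whenever $x+d\in X$. For $\varepsilon=0$ it is called *B-stationary* (Bouligand stationary).

B-stationarity is the necessary optimality condition of Dempe [6], see also [20, Theorem 2.4]. Unlike Clarke stationarity, it excludes all directions of first order descent.

**Definition 1.3** A *response* at $x\in\hat X$ with tolerance $\zeta$ is any vector $\tilde y(x)$ with $\|\tilde y(x)-y(x)\|\le\zeta$.

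Our algorithms request responses and evaluate $F$. They have no access to $f,g,h$, to multipliers or to active sets, and they use no constants of the problem. Their cost is the number of responses.

Mersha and Dempe obtain Clarke stationarity along a subsequence by polling ever denser sets of directions. They leave the explicit computation of $y(\cdot)$ as an open problem. Under Assumption 1 we prove the following, with constants that depend on the problem.

1. From $O(\varepsilon^{-n/2})$ responses one can compute a piecewise affine function within $\varepsilon$ of $y(\cdot)$ on $X$, and a globally $\varepsilon$-optimal point (Theorem 4.6). This order cannot be improved.
2. For $n\ge2$, a direct search method gets within distance $\varepsilon$ of an $\varepsilon$-B-stationary point with $O(\varepsilon^{-2(n-1)/(n+1)})$ responses. All accumulation points of its output are B-stationary (Theorem 5.2).
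3. For $n\ge2$, the exponents rise to at least $n$ and $n-1$ if only values of $\mathcal F$ are observed. The same happens if responses are observed but (CRCQ) is dropped, even when $y(\cdot)$ remains piecewise smooth (Theorem 3.1).

The orders in 1 and 2 are those known for deterministic methods applied to functions with Lipschitz continuous gradient. Thus the kinks of $y(\cdot)$ cost only a constant factor. The reason is a consequence of (CRCQ) which goes beyond piecewise smoothness, namely Theorem 2.5.

## 2 Piecewise differentiable solution functions

A continuous function is a *continuous selection* of finitely many functions if at each point it agrees with one of them. That function is called *active* at the point. A $PC^1$ function is locally a continuous selection of $C^1$ functions. On a convex set, a continuous selection of functions with a common Lipschitz constant has the same Lipschitz constant [11, 25].

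**Theorem 2.1** [23] *Let (1.2) be convex with $C^2$ data, and let (MFCQ), (SSOC) and (CRCQ) hold at an optimal solution for $x=x_\circ$. Then (1.2) has a unique optimal solution $y(x)$ for $x$ near $x_\circ$, and $y(\cdot)$ is a $PC^1$ function. In particular it is locally Lipschitz continuous and directionally differentiable.*

We need the following variant for $C^3$ data, which is proved in the same way.

**Lemma 2.2** *Under Assumption 1 there are an integer $\kappa_\circ$ and $C^2$ functions $y^1,\dots,y^{\kappa_\circ}$ of which $y(\cdot)$ is a continuous selection on $\hat X$, such that*

$$\|y^i(x)\|\le\kappa_\circ,\quad\|\nabla y^i(x)\|\le\kappa_\circ,\quad\|\nabla y^i(x)-\nabla y^i(z)\|\le\kappa_\circ\|x-z\|\qquad(x,z\in\hat X).$$

*Proof* Fix $x_\circ\in\hat X$ and $w_\circ=(x_\circ,y(x_\circ))$. For $x$ near $x_\circ$ choose a multiplier $(\lambda,\mu)$ for which the support $J\subseteq I(w_\circ)$ of $\lambda$ is minimal. The gradients $\nabla_yg_i$, $i\in J$, and $\nabla_yh_j$ are then linearly independent at $(x,y(x))$, and by (CRCQ) also at $w_\circ$.

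After shrinking the neighborhood, each set $J$ that occurs does so arbitrarily close to $x_\circ$. By linear independence, its multipliers converge as $x\to x_\circ$ to an element of $\Lambda(w_\circ)$ with support in $J$. At this element the system $\nabla_yL=0$, $g_J=0$, $h=0$ has a nonsingular Jacobian with respect to $(y,\lambda_J,\mu)$, by (SSOC). The implicit function theorem gives a $C^2$ function which equals $y(x)$ at all points near $x_\circ$ where $J$ was chosen.

Extend these functions to $\mathbb R^n$ by cutoff functions equal to one near $x_\circ$, and cover $\hat X$ by finitely many of the resulting neighborhoods. Finally take $\kappa_\circ$ large, repeating functions if necessary. □

In particular, $y(\cdot)$ has Lipschitz constant $\kappa_\circ$ on $\hat X$. Let $e_1,\dots,e_n$ be the unit vectors.

**Definition 2.3** A matrix $A$ is a *$\tau$-Jacobian* of $y(\cdot)$ at $x$ if there is $\sigma\in(0,\tau]$ with $B(x,\sigma)\subseteq\hat X$ such that, for both signs,

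$$\|y(x\pm\sigma e_j)-y(x)\mp\sigma Ae_j\|\le\sigma\tau,\qquad j=1,\dots,n.$$

The next lemma expresses the existence of multipliers by smooth inequalities. It rests on the stability of the facial structure under (CRCQ), for which see also Lu [19].

**Lemma 2.4** *Let Assumption 1 hold, let $w_\circ=(x_\circ,y(x_\circ))$ with $x_\circ\in\hat X$, and let $I\subseteq I(w_\circ)$. Put*

$$D_I(w)=\min\{|\nabla_yL(w,\lambda,\mu)|_2:\ \lambda\ge0,\ \lambda_i=0\text{ for }i\notin I,\ \mu\in\mathbb R^q\}.$$

*Then there are $C^2$ functions $\psi_1,\dots,\psi_k$ and a constant $c$ such that, near $w_\circ$,*

$$\max\{0,\psi_1,\dots,\psi_k\}\le D_I\le c\max\{0,\psi_1,\dots,\psi_k\}.$$

*Proof* Let $T(w)=\{r:\nabla_yh(w)r=0,\ \nabla_yg_i(w)r\le0,\ i\in I\}$. By polarity,

$$D_I(w)=\max\{-\nabla_yf(w)r:\ r\in T(w),\ |r|_2\le1\}. \tag{2.1}$$

For $J\subseteq I$ let $K_J(w)$ be the common kernel of $\nabla_yh(w)$ and the $\nabla_yg_i(w)$, $i\in J$. By (CRCQ) its dimension is constant on a ball $U$ around $w_\circ$. Hence the orthogonal projector $\Pi_J(w)$ onto it is $C^2$.

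The cone $T(w)$ is the orthogonal sum of $K_I(w)$ and the pointed cone $T_0(w)=T(w)\cap K_I(w)^\perp$. Every extreme ray of $T_0(w)$ lies on a line $K_J(w)\cap K_I(w)^\perp$ with $\dim K_J=\dim K_I+1$. For each such $J$ this line is the range of $\Pi_J(w)-\Pi_I(w)$. After shrinking $U$, it is therefore spanned by a $C^2$ unit vector field $r_J(w)$.

For $i\in I$, the equation $\nabla_yg_i(w)r_J(w)=0$ holds if and only if $\dim K_{J\cup\{i\}}=\dim K_J$. This condition does not depend on $w$. By continuity, the sign of $\nabla_yg_i(w)r_J(w)$ is constant on $U$. Consequently the same fields $\pm r_J$ belong to $T_0(w)$ for all $w\in U$. Call them $r^1,\dots,r^l$. They generate $T_0(w)$.

As $T_0(w_\circ)$ is pointed, there is a vector $a$ with $a^\top r^j(w)\ge1$ for all $j$ and all $w$ near $w_\circ$. Every $r$ admitted in (2.1) can be written as $\Pi_I(w)r+\sum_j\beta_jr^j(w)$ with $\beta_j\ge0$, and then $\sum_j\beta_j\le|a|_2$.

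Take as the $\psi$'s the functions $-\nabla_yf(w)r(w)$, where $r(w)$ runs through the $r^j(w)$ and the columns of $\pm\Pi_I(w)$. Both inequalities follow from (2.1). □

The following inequality is the basis of all our upper bounds.

**Theorem 2.5** *Under Assumption 1 there is a constant $C_\circ$ with the following property. Let $A_k$ be a $\tau$-Jacobian of $y(\cdot)$ at $x_k$, $k=1,\dots,N$, and put*

$$d=\max_{k,l}\|x_l-x_k\|,\qquad\rho=\max_{k,l}\|y(x_l)-y(x_k)-A_k(x_l-x_k)\|.$$

*Then, for all $\alpha_k\ge0$ with $\sum_k\alpha_k=1$,*

$$\Big\|y\Big(\sum_k\alpha_kx_k\Big)-\sum_k\alpha_ky(x_k)\Big\|\le C_\circ(\rho+\tau d+d^2). \tag{2.2}$$

*Proof* Put $E=\rho+\tau d+d^2$, $w_k=(x_k,y(x_k))$ and $\bar w=(\bar x,\bar y)=\sum_k\alpha_kw_k$. Consider the perturbed problem

$$f(x,y)-\pi_1^\top y\to\min_y,\qquad g(x,y)\le\pi_2,\qquad h(x,y)=\pi_3. \tag{2.3}$$

With $(x,\pi)$ as parameter, it satisfies the assumptions of Theorem 2.1 at each $(x_\circ,0)$, $x_\circ\in\hat X$. Its solution $y(x,\pi)$ is thus unique and Lipschitz continuous near these points.

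Cover the compact graph of $y(\cdot)$ over $\hat X$ by finitely many open balls centered at points $w_\circ$ of the graph. Choose them so small that, on their closures, this Lipschitz property holds for small $\pi$, Lemma 2.4 holds for all $I\subseteq I(w_\circ)$, and the constraints inactive at $w_\circ$ stay inactive.

The left side of (2.2) is at most $2\kappa_\circ$, so it suffices to treat $E$ below a fixed threshold. We may then assume that all $w_k$ lie in one of the balls. We will use the fact that $\psi(\bar w)=\sum_k\alpha_k\psi(w_k)+O(d^2)$ for each fixed $C^2$ function $\psi$.

Let $I=\bigcup_kI(w_k)$, and take $i\in I(w_k)$. Feasibility of $y(x_k\pm\sigma e_j)$ and Definition 2.3 give

$$0\ge\pm\sigma\big(\nabla_xg_i(w_k)+\nabla_yg_i(w_k)A_k\big)e_j-O(\sigma\tau).$$

Hence $\nabla_xg_i(w_k)+\nabla_yg_i(w_k)A_k=O(\tau)$. Taylor expansion at $w_k$ now yields $g_i(w_l)=O(E)$ for every $l$. So a constraint which is active at one of the points is nearly active at all of them. It follows that

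$$g_i(\bar w)=O(E)\ \ (i\in I),\qquad g_i(\bar w)\le O(d^2)\ \ (i\notin I),\qquad h(\bar w)=O(d^2).$$

Moreover $D_I(w_k)=0$ for all $k$. The functions of Lemma 2.4 therefore satisfy $\psi_j(w_k)\le0$. This gives $\psi_j(\bar w)\le O(d^2)$, and hence $D_I(\bar w)=O(d^2)$.

Let $(\lambda,\mu)$ attain $D_I(\bar w)$. Put $\pi_1^\top=\nabla_yL(\bar w,\lambda,\mu)$ and $\pi_3=h(\bar w)$. Let the $i$th component of $\pi_2$ be $g_i(\bar w)$ for $i\in I$, and $\max\{0,g_i(\bar w)\}$ otherwise. Then $\pi=O(E)$, and $\bar y$ is a Karush-Kuhn-Tucker point of the convex problem (2.3) at $(\bar x,\pi)$. Thus

$$\|\bar y-y(\bar x)\|=\|y(\bar x,\pi)-y(\bar x,0)\|=O(E).\qquad\square$$

For a convex scalar function, an estimate of this type holds because the graph lies between tangents and chords. Sandwich algorithms are built on this fact [24]. The components of $y(\cdot)$ need not be convex, and for general $PC^1$ functions the estimate is false.

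## 3 Direct search methods

A direct search method compares the objective value at the current point with its values at finitely many trial points. For smooth functions, $O(\varepsilon^{-2})$ evaluations give a gradient of norm at most $\varepsilon$ [26]. For Lipschitz functions, asymptotically dense directions give Clarke stationarity [1, 22], and this is the approach applied to bilevel problems in [20]. Inexact lower level solutions are treated in [5, 7]. The complexity bounds of [7] concern smooth $\mathcal F$.

For general nonsmooth functions, randomized methods find a $(\delta,\varepsilon)$-Goldstein stationary point with $O(n\delta^{-1}\varepsilon^{-3})$ values [14]. This only means that some convex combination of gradients taken within distance $\delta$ has norm at most $\varepsilon$. Getting near an approximately stationary point is much harder [13]. Greenstein and Hallak [10] obtain B-stationary accumulation points almost surely by random exploration, while their rates are inherited from a base method and concern its stationarity measure. Fischer and Paccagnan [8] and Jiang and Bolognani [12] use responses as we do. They smooth $y(\cdot)$ at random and reach relaxed notions of stationarity of Goldstein type.

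Other methods use known structure. The directions in [3] are adapted to kinks on known hyperplanes. The approximate solution functions in [2] are built from the known data of a jointly convex problem. For a follower with finitely many actions, the convex regions of best response can be learned from queries by bisection [9, 15]. Algorithm 1 below is in this spirit, but here the regions are curved and a response does not say to which region it belongs.

We now show what cannot be done. For affine functions $a_1,\dots,a_k$ of $x$, $k\le2n$, put $H(x)=\max\{0,\min_ia_i(x)\}$. Consider the following lower level problems, where $i\le k$, $j\le n$ and $c\in X$:

$$y_1^2+(y_2+1)^2+y_3^2\to\min_y,\qquad y_1\ge-a_i(x),\quad y_2\ge-a_i(x),\quad y_3\ge\pm x_j; \tag{3.1}$$

$$\tfrac12y_1^2-y_2+y_3^2\to\min_y,\qquad y_1\ge0,\quad y_2\le a_i(x)y_1,\quad y_3\ge\pm x_j; \tag{3.2}$$

$$y^2\to\min_y,\qquad y\ge2\varepsilon-|x-c|_2^2. \tag{3.3}$$

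Problems (3.1) and (3.3) satisfy Assumption 1. Indeed, their objectives are strongly convex, they have Slater points, and their constraint gradients with respect to $y$ are constant. The solution of (3.1) has $y_1-y_2=\min\{1,H(x)\}$ and $y_3=\|x\|$.

Problem (3.2) has the $PC^1$ solution $(H(x),H(x)^2,\|x\|)$. It has Slater points, so (MFCQ) holds. The multipliers of the constraints $y_2\le a_i(x)y_1$ sum to one. Hence $r_2=a_i(x)r_1$ for some $i$ on the subspace in (SSOC), and that condition holds too. Only (CRCQ) may fail.

We take $F=\beta y_3-y_1+y_2$ for (3.1), $F=\beta y_3-y_1$ for (3.2), and $F=-y$ for (3.3). In the first two cases $\mathcal F(x)=\beta\|x\|-H(x)$ wherever $H(x)\le1$. The proof below is the usual hiding argument. The idea of hiding a narrow channel is taken from [13].

**Theorem 3.1** *Let $n\ge2$ and $0<\varepsilon\le1/8$. Consider a possibly randomized method which makes at most $N$ queries and succeeds with probability at least $1/2$ on every instance. In (a) and (b), let it observe either exact values of $\mathcal F$ for the problems (3.1), or exact responses for the problems (3.2).*

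*(a) If it finds an $\varepsilon$-optimal point, then $N+1\ge\frac12(4\varepsilon)^{-n}$.*

*(b) If it finds a point within distance $\varepsilon$ of an $\varepsilon$-B-stationary point, then $N+1\ge\frac12(20\varepsilon)^{-(n-1)}$.*

*(c) If it finds an $\varepsilon$-optimal point from exact responses for the problems (3.3), then $N+1\ge\frac12(8\varepsilon)^{-n/2}$.*

*Proof* Suppose that $K$ instances have the same $F$ and pairwise disjoint sets of correct outputs. Suppose also that their answers differ from one fixed function only on pairwise disjoint sets. Running a deterministic method against the fixed function shows that it is correct on at most $N+1$ instances. Averaging over the random choices gives $N+1\ge K/2$. We construct such families.

For (a), take $\beta=0$ and the affine functions $2\varepsilon\pm(x_j-c_j)$, with $c\in X\cap4\varepsilon\mathbb Z^n$. Then $H(x)=\max\{0,2\varepsilon-\|x-c\|\}$. For (c), take $c\in X\cap\sqrt{8\varepsilon}\,\mathbb Z^n$.

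For (b), take $\beta=2\varepsilon$ and the functions $4\varepsilon x_1\pm(x_j-c_jx_1)$, $j=2,\dots,n$, with $c_j\in[0,\frac12]\cap10\varepsilon\mathbb Z$. The cones $\{H>0\}$ are pairwise disjoint. Let $x\in X$.

- If $x\ne0$ and $H(x)=0$, then $\mathcal F'(x;-x)=-2\varepsilon\|x\|$ by homogeneity.
- If $x=0$, or if $H(x)>0$ and $x_1<1$, then $d=(1,c_2,\dots,c_n)$ is a feasible direction with $\|d\|=1$ and $\mathcal F'(x;d)\le2\varepsilon-4\varepsilon$.

So every $\varepsilon$-B-stationary point has $x_1=1$ and $|x_j-c_j|<4\varepsilon$ for $j\ge2$. The sets of correct outputs are therefore disjoint. □

**Remark 3.2** For the instances of (3.1) and (3.3) used here, $\kappa_\circ$ and $C_\circ$ can be bounded in terms of $n$ alone. The upper bounds below thus hold uniformly on these families.

To see this, note that each component $u$ of $y(\cdot)$ is a maximum of at most $2n+1$ polynomials of degree at most two with bounded coefficients. This bounds $\kappa_\circ$. In the notation of Theorem 2.5, it also gives $u(\bar x)\le\sum_k\alpha_ku(x_k)+O(d^2)$. A polynomial active at the first sample point is a minorant of $u$, so its gradient there is within $O(\tau)$ of the corresponding row of $A_1$. Evaluating it at $\bar x$ gives $u(\bar x)\ge\sum_k\alpha_ku(x_k)-O(E)$.

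## 4 Computation of the solution function

Let Assumption 1 hold from now on. The constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $n,m,\kappa_\circ,C_\circ$ and on bounds for $F$ and its first two derivatives on $\hat X\times B(0,\kappa_\circ+1)$.

Fix a step size $t\in(0,1]$ and an integer $\kappa\ge1$, which serves as a guess for $\kappa_\circ$. Put $b=n\kappa^2$. Fix a set $\Xi\subset B(0,1)$ of $(\kappa+1)b+1$ points, no $n+1$ of which lie on a hyperplane. Then there is $\theta=\theta(n,\kappa)\in(0,1]$ such that every slab $\{\xi:|a^\top\xi-c|\le\theta\}$ with $\sum_j|a_j|=1$ contains at most $n$ points of $\Xi$. Set

$$\eta=\frac{\theta t^2}8,\quad\sigma=\frac{\theta\eta}2,\quad\zeta=\frac{\sigma t}2,\quad\tau=2n\kappa^2t,\quad\delta=4\tau t,\quad\Delta=12\kappa\delta.$$

All responses in this section have tolerance $\zeta$, which is of order $t^3$.

A *probe* at $x\in X$ is the following operation. For each *candidate* $z\in x+\eta\Xi$, form the matrices $A^\pm(z)$ with columns $\pm(\tilde y(z\pm\sigma e_j)-\tilde y(z))/\sigma$. Select a candidate $z$ such that

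- $\|A^+(z)-A^-(z)\|\le2\tau$, and
- $\|A^+(z)-A^+(z')\|\le2\tau$ for more than $b$ candidates $z'$, counting $z$ itself.

Return the affine function $\ell_x(u)=\tilde y(x)+A^+(z)(u-x)$. If there is no such candidate, the probe *fails*. A probe takes $(2n+1)|\Xi|+1$ responses.

**Lemma 4.1** *(a) If the probe does not fail, then $\nabla\ell_x$ is a $3\tau$-Jacobian of $y(\cdot)$ at a point of $B(x,t^2)$.*

*(b) If $\kappa=\kappa_\circ$, the probe does not fail, and $\|\ell_x-y^i\|\le\delta$ on $B(x,t)$ for some $i$.*

*Proof* Part (a) follows from the first selection condition and $2\zeta=\sigma t\le\sigma\tau$.

For (b), call a pair $i,j$ *far* if $\|\nabla y^i(x)-\nabla y^j(x)\|>\kappa t$. Call a candidate $z=x+\eta\xi$ *bad* if $y^i$ and $y^j$ agree somewhere in $B(z,\sigma)$ for a far pair, and *good* otherwise.

For a far pair, some component $\psi$ of $y^i-y^j$ has $\beta:=\sum_k|\partial_k\psi(x)|>\kappa t$. If $\psi$ has a zero in $B(z,\sigma)\subseteq B(x,2\eta)$, Taylor expansion gives

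$$|\psi(x)+\eta\nabla\psi(x)\xi|\le4\kappa\eta^2+\beta\sigma\le\beta\eta\theta.$$

This holds for at most $n$ points $\xi\in\Xi$. Hence at most $b$ candidates are bad.

Let $z$ be good, and let $y^i$ be active at $z$. The closed sets on which the $y^j$ are active cover the connected set $B(z,\sigma)$. So every index $j$ that is active somewhere in this set is joined to $i$ by a chain of at most $\kappa-1$ pairs which are not far. For such $j$ and $u\in B(z,\sigma)$,

$$\|\nabla y^j(u)-\nabla y^i(x)\|\le2\kappa\eta+(\kappa-1)\kappa t\le\kappa^2t.$$

Thus $u\mapsto y(u)-\nabla y^i(x)u$ has Lipschitz constant $\kappa^2t$ on $B(z,\sigma)$, and

$$\|A^\pm(z)-\nabla y^i(x)\|\le n(\kappa^2t+t)\le\tau.$$

There are more than $\kappa b$ good candidates, so more than $b$ of them share an index $i$. Each of these can be selected, and the probe does not fail.

For whichever $z$ is selected, one of the candidates $z'$ in the second condition is good. Its index $i$ satisfies $\|A^+(z)-\nabla y^i(x)\|\le3\tau$ and $\|y^i(x)-y(x)\|\le2\kappa\eta$. On $B(x,t)$ we obtain

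$$\|\ell_x-y^i\|\le\zeta+2\kappa\eta+3\tau t+\kappa t^2/2\le\delta.\qquad\square$$

A *$t$-region* is an $n$-dimensional polytope $P\subseteq X$ with diameter at most $t$ and at most $2n$ facets. Let $\mathcal L$ be a finite list of affine functions from $\mathbb R^n$ to $\mathbb R^m$. For all $\ell,\ell'\in\mathcal L$ and all nonconstant components $(\ell-\ell')_r$, cut $P$ by the hyperplane

$$(\ell-\ell')_r=\Delta.$$

The resulting $n$-dimensional polytopes are the *cells*, and $V$ is the set of their vertices.

Two members $\ell,\ell'$ of the list are *linked* on a cell $Q$ if $\|\ell-\ell'\|\le\Delta$ throughout $Q$. By construction, if they are not linked, then $\|\ell-\ell'\|\ge\Delta$ throughout $Q$.

Suppose that $x\in P$ has been probed. If some $\ell\in\mathcal L$ satisfies $\|\ell_x-\ell\|\le2\delta$ on $P$, we choose one such $\ell$ as the *label* of $x$. Otherwise $\ell_x$ is *new*. A *bracket* is a segment in a cell $Q$ whose end points have labels that are not joined by a chain of links on $Q$.

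---

**Algorithm 1** Local computation of the solution function

**Initialization:** Given are $t$, $\kappa$ and a $t$-region $P$. Put $\mathcal L:=\emptyset$. The algorithm fails whenever a probe fails.

**Step 1:** Form the cells and probe all $v\in V$. If a new function is found, go to Step 4.

**Step 2:** If no two vertices of a cell form a bracket, stop and return the cells. Otherwise select such a bracket.

**Step 3:** Probe a *splitting point* in the relative interior of the bracket. If a new function is found, go to Step 4. Otherwise one of the two parts is a bracket in the same cell. Repeat Step 3 with it.

**Step 4:** Add the new function to $\mathcal L$. If $|\mathcal L|>\kappa$, fail. Otherwise go to Step 1.

---

The choice of splitting points is specified below. The next lemma shows that the output is correct even when the guess $\kappa$ is too small.

**Lemma 4.2** *Let $\kappa\le\kappa_\circ$, and suppose that Algorithm 1 stops in Step 2. Then, for every convex combination of the vertices $v_k$ of a cell,*

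$$\Big\|y\Big(\sum_k\alpha_kv_k\Big)-\sum_k\alpha_ky(v_k)\Big\|\le Ct^2. \tag{4.1}$$

*Moreover,*

$$\min_{v\in V}\mathcal F(v)\le\min_{x\in P}\mathcal F(x)+Ct^2. \tag{4.2}$$

*Proof* The labels of the vertices of a cell are joined by chains of links. Hence $\|\ell_{v_k}-\ell_{v_l}\|\le4\delta+\kappa\Delta=O(t^2)$ on the cell. With $A_k=\nabla\ell_{v_k}$, evaluation at $v_l$ gives

$$\|\tilde y(v_l)-\tilde y(v_k)-A_k(v_l-v_k)\|=O(t^2).$$

By Lemma 4.1(a), $A_k$ is a $3\tau$-Jacobian at a point $z_k\in B(v_k,t^2)$. In particular $\|A_k\|\le n(\kappa_\circ+3\tau)$. So Theorem 2.5 applies to the points $z_k$ with $d\le3t$ and $\rho=O(t^2)$. Replacing $z_k$ by $v_k$ in (2.2) changes its left side by $O(t^2)$, which proves (4.1).

Since $F$ is $C^2$, (4.1) gives $\mathcal F(\sum_k\alpha_kv_k)=\sum_k\alpha_k\mathcal F(v_k)+O(t^2)$. This implies (4.2). □

By (4.2), the vectors $v-x$, $v\in V$, can take the place of the descent sets of [20]. Their number is bounded independently of $t$ and of the aperture of any descent cone.

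**Lemma 4.3** *Let $\kappa=\kappa_\circ$. Then Algorithm 1 does not fail in Step 4, and every bracket has length at least $t^2$. Let further $a^1,\dots,a^\kappa$ be affine functions with $\|a^i-y^i\|\le\delta$ on $P$. Then on every bracket one of the functions*

$$(a^k-a^l)_r-5\delta,\qquad k,l\le\kappa,\quad r\le m, \tag{4.3}$$

*takes both positive and negative values.*

*Proof* Each member of $\mathcal L$ is within $\delta$ of some $y^i$ on $P$. No two members share an index, because the later one was new. Hence $|\mathcal L|\le\kappa$.

Let $[u,v]$ be a bracket, and let $i,j$ be the indices given by Lemma 4.1(b) for $u,v$. Then $\|y^i(u)-y(u)\|\le2\delta$ and $\|y^j(v)-y(v)\|\le2\delta$. The two labels are within $3\delta$ of $y^i$ and $y^j$ respectively, and they are not linked. Thus

$$\|y^i-y^j\|\ge(12\kappa-6)\delta\quad\text{on }[u,v]. \tag{4.4}$$

On the other hand, $\|y^i(v)-y^j(v)\|\le4\delta+2\kappa\|u-v\|$. Therefore $\|u-v\|\ge\delta\ge t^2$.

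Now suppose that none of the functions (4.3) takes both signs on $[u,v]$. Call $k,l$ adjacent if $\|y^k-y^l\|\le2\delta$ at some point of the segment. At that point $\|a^k-a^l\|\le4\delta$, and consequently $\|a^k-a^l\|\le5\delta$ on the whole segment.

The indices active somewhere on $[u,v]$ are connected under adjacency, and each of $i,j$ is equal or adjacent to one of them. A shortest chain from $i$ to $j$ gives $\|y^i-y^j\|\le5(\kappa-1)\delta+2\delta$ on $[u,v]$. This contradicts (4.4). □

**Remark 4.4** The simplest rule splits each bracket at its midpoint and declares failure if a bracket is shorter than $t^2$. If $P$ has $\nu$ facets, Algorithm 1 then makes at most

$$(\kappa+1)\left[\binom{m\kappa^2+\nu}{n}+1+\log_2\frac1t\right]$$

probes. For a simplex and fixed $m,\kappa$, the number of responses is polynomial in $n$.

The logarithm needs to be paid only once, because the $y^i$ change little between neighboring regions. A *$t$-chain* is a sequence of $t$-regions $P_k$ with given points $c_k\in P_k$ such that $\|c_{k+1}-c_k\|\le t$. The next proof uses the halving principle of learning theory [16].

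**Theorem 4.5** *Under Assumption 1, the guesses $\kappa$ and the splitting points can be chosen deterministically, without knowledge of any constant of the problem, so that the following holds. Along any $t$-chain, Algorithm 1 produces cells satisfying (4.1) and (4.2) in every region, and the first $N$ regions take at most*

$$C\big(N+\log(1/t)\big)$$

*responses in total. Each region may be chosen after the preceding ones have been treated.*

*Proof* First fix $\kappa$. A *code* at $c_k$ is a tuple of affine functions $a_k^1,\dots,a_k^\kappa$ with the following properties: the entries of $a_k^i(c_k)$ lie in $t^2\mathbb Z$, those of $\nabla a_k^i$ lie in $(t/n)\mathbb Z$, and both have norm at most $\kappa$. A *history* is a sequence of codes at $c_1,c_2,\dots$ such that

$$\|a_{k+1}^i(c_{k+1})-a_k^i(c_{k+1})\|\le4\kappa t^2,\qquad\|\nabla a_{k+1}^i-\nabla a_k^i\|\le3\kappa t.$$

Let $G$ be the number of codes at $c_1$. There is a constant $R=R(n,m,\kappa)$ such that $\log_2G\le R(1+\log(1/t))$ and every history has at most $R$ extensions by one code.

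We keep a set $\Gamma$ of histories. Initially it consists of all codes at $c_1$. On passing to the next region, we replace its members by all their extensions. If $\Gamma$ becomes empty, we declare failure.

A *mark* of a bracket is a pair consisting of a history in $\Gamma$ and a point of the open segment at which one of the functions (4.3), formed with the last code of that history, changes sign. There are at most $m\kappa^2|\Gamma|$ marks. In Step 3 we proceed as follows.

- If the bracket has no marks, declare failure.
- Otherwise split at a median of the marks, so that each open part carries at most half of them.
- When a new function is found, delete from $\Gamma$ all histories without a mark in the bracket that was split last.

Consider one search, from the selection of a bracket in Step 2 until a new function is found. Suppose that it makes $M$ probes and reduces $\Gamma$ to $\Gamma'$. The bracket split last has at least one and at most $2^{1-M}m\kappa^2|\Gamma|$ marks. Hence $\Gamma'\ne\emptyset$ and

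$$M\le\log_2(2m\kappa^2)+\log_2|\Gamma|-\log_2|\Gamma'|.$$

For a search ending in failure, the same bound holds without the last term.

There are at most $\kappa+1$ searches in each region, and each change of region increases $\log_2|\Gamma|$ by at most $\log_2R$. Summation shows that Step 3 makes at most

$$\log_2G+N\log_2R+N(\kappa+1)\log_2(2m\kappa^2)$$

probes in the first $N$ regions, up to the first failure. The number of probes in Step 1 is bounded for each region in terms of $n,m,\kappa$.

Now let $\kappa=\kappa_\circ$. Round the entries of $y^i(c_k)$ and $\nabla y^i(c_k)$ towards zero to the two grids. The resulting codes satisfy

$$\|a_k^i-y^i\|\le2t^2+\kappa t^2/2\le3\kappa t^2\le\delta\quad\text{on }B(c_k,t),$$

and by Lemma 2.2 they form a history. By Lemma 4.3 this history has a mark in every bracket, so it is never deleted. Together with Lemmas 4.1 and 4.3, this shows that no failure occurs.

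Finally, start with $\kappa=1$. After each failure, increase $\kappa$ by one and restart with the current region as the first of the chain. Then $\kappa\le\kappa_\circ$ always holds, so Lemma 4.2 applies. Adding the costs for $\kappa=1,\dots,\kappa_\circ$ completes the proof. □

We can now state the first main result.

**Theorem 4.6** *Let Assumption 1 hold, and let $1/t$ be a positive integer. From at most $Ct^{-n}$ responses, with tolerances no smaller than $t^3/C$, a deterministic algorithm computes a piecewise affine function $\hat y$ (not necessarily continuous) and a point $\hat x\in X$ such that*

$$\sup_{x\in X}\|\hat y(x)-y(x)\|\le Ct^2,\qquad\mathcal F(\hat x)\le\min_X\mathcal F+Ct^2.$$

*Thus accuracy $\varepsilon$ takes $O(\varepsilon^{-n/2})$ responses. For $n\ge2$ this order is optimal for both tasks, even among randomized methods with exact responses.*

*Proof* Divide $X$ into $t^{-n}$ cubes, and order them so that consecutive cubes share a facet. With their centers they form a $t$-chain, to which we apply Theorem 4.5.

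Triangulate each cell using its own vertices, and let $\hat y$ interpolate the responses at these vertices. On common boundaries take any of the available values. Let $\hat x$ be a vertex with the smallest value $F(v,\tilde y(v))$. The two estimates follow from (4.1) and (4.2).

Optimality follows from Theorem 3.1(c) and Remark 3.2. Note that for (3.3), an approximation of $y(\cdot)$ to within $\varepsilon/3$ yields an $\varepsilon$-optimal point. □

## 5 Application to direct search for bilevel programming problems

Let $n\ge2$ and put

$$\omega=\frac{2(n-1)}{n+1}<2.$$

The method keeps a current point $x$ and its computed objective value $\varphi$. To *evaluate* a point $v$ means to compute $F(v,\tilde y(v))$ from a response with a given tolerance $\zeta_\circ\le t^2$.

A *poll* applies Algorithm 1 to $X\cap B(x,t/2)$ and evaluates all vertices. It is *successful* if the smallest value is below $\varphi-t^2$. In that case $x$ and $\varphi$ are replaced by the best vertex and its value. Consecutive polls form a $t$-chain and are carried out as in Theorem 4.5.

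Repeated polling alone ends after $O(t^{-2})$ responses, by sufficient decrease. To reach the exponent $\omega$ we add a search step. It adapts the cut and flow method of Bubeck and Mikulincer [4], which is related to the separator method for local search on graphs [17]. We use slabs in place of cross sections, because a poll could jump over a thin nonsmooth ridge.

---

**Algorithm 2** Direct search algorithm with step size $t$

**Initialization:** Given are $x\in X$, $t=2^{-j}$ with $j\ge1$, and $\zeta_\circ\le t^2$. Evaluate $x$ to obtain $\varphi$. Put $\gamma:=1$ and $Z:=X$.

**Step 1:** Poll once. If the poll is unsuccessful, stop.

**Step 2 (Search):** Select a longest edge of the box $Z$. Let $r$ be its length, and put $s=t(r/t)^{\omega/2}$. Let $S$ be the set of points of $Z$ within distance $s/2$ of the hyperplane which bisects this edge at a right angle. Divide $S$ into an $s$-chain of at most $(2r/s)^{n-1}$ boxes. Apply Theorem 4.5 with step size $s$, and evaluate all vertices. If the smallest value is below $\varphi$, replace $x$ and $\varphi$ by the best vertex and its value.

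**Step 3 (Poll):** Poll $\lceil\gamma s^2/t^2\rceil$ times. Stop as soon as a poll is unsuccessful.

**Step 4 (Update):** If $r>t$, replace $Z$ by one of the two halves into which the hyperplane cuts it, choosing one that contains $x$ if possible. If $r=t$, put $\gamma:=2\gamma$ and $Z:=X$. Go to Step 2.

---

Note that $t\le s\le r$ and $(r/s)^{n-1}=s^2/t^2=(r/t)^\omega$.

**Lemma 5.1** *Let Assumption 1 hold and $n\ge2$. Algorithm 2 stops after at most $Ct^{-\omega}$ responses. There is a constant $C_1>0$ such that its final point satisfies*

$$\mathcal F(z)\ge\mathcal F(x)-C_1t^2\qquad\text{for all }z\in X\cap B(x,t/2). \tag{5.1}$$

*Proof* Computed values differ from those of $\mathcal F$ by $O(t^2)$. The algorithm stops only at an unsuccessful poll, so (5.1) follows from (4.2).

Call the part of the run with a fixed value of $\gamma$ a *pass*. In a pass, $r$ takes each of the values $1,\frac12,\dots,t$ at most $n$ times. By Theorem 4.5, one cycle of Steps 2 to 4 takes $O(\gamma(r/t)^\omega+\log(1/t))$ responses. Since $\omega>0$, a pass takes $O(\gamma t^{-\omega})$ responses. It remains to show that the algorithm stops in any pass in which $\gamma$ exceeds a suitable constant.

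After Step 2 we have $\varphi\le\min_S\mathcal F+Cs^2$, by (4.2). If Step 3 is then completed without stopping, $\varphi$ decreases by at least $\gamma s^2$, and it never increases afterwards. For $\gamma$ above a constant, the current point and all later ones therefore satisfy $\mathcal F(x)<\min_S\mathcal F$. None of them lies in $S$.

We claim that $x\in Z$ throughout such a pass. This is true at its start, and it is preserved by Steps 2 and 4. Consider a poll with $x\in Z$. Each facet of $Z$ which is not contained in the boundary of $X$ lies in the hyperplane of an earlier cycle of the pass. The slab of that cycle contains all points of $Z$ within distance $t/2$ of the hyperplane, and $x$ is not in the slab. Hence $X\cap B(x,t/2)\subseteq Z$, so the poll keeps $x$ in $Z$.

If the pass reaches $r=t$, then $S=Z$. Completing Step 3 would give both $x\in Z$ and $x\notin S$. So the algorithm stops in this cycle at the latest. □

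The second main result follows by running through the step sizes repeatedly.

**Theorem 5.2** *Let Assumption 1 hold, $n\ge2$ and $x^0\in X$. For $k=1,2,\dots$, obtain $x^k$ from $x^{k-1}$ by running Algorithm 2 with $t=2^{-1},2^{-2},\dots,2^{-k}$ in turn, always with $\zeta_\circ=4^{-k}$. Put $\varepsilon=2^{-k}$.*

*(a) Computing $x^1,\dots,x^k$ takes at most $C\varepsilon^{-2(n-1)/(n+1)}$ responses, with tolerances no smaller than $\varepsilon^3/C$.*

*(b) The point $x^k$ is within distance $\varepsilon/4$ of a $C\varepsilon$-B-stationary point.*

*(c) Every accumulation point $x^*$ of $\{x^k\}$ is B-stationary. More precisely,*

$$\mathcal F(z)\ge\mathcal F(x^*)-C\|z-x^*\|^2\qquad\text{for all }z\in X\text{ with }\|z-x^*\|<\tfrac14.$$

*Proof* Part (a) follows from Lemma 5.1 by summing geometric series.

For (b) we use a standard penalization argument, compare [7, Theorem 3.1]. Let $\hat x$ minimize $\mathcal F(z)+4C_1\varepsilon\|z-x^k\|$ over $X\cap B(x^k,\varepsilon/2)$. Comparison with $z=x^k$ and (5.1) give $\|\hat x-x^k\|\le\varepsilon/4$. So $\hat x$ is a local minimizer of this function on $X$. Hence $\mathcal F'(\hat x;d)\ge-4C_1\varepsilon\|d\|$ for all feasible directions $d$.

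For (c), observe that $\varphi$ is bounded below. It can increase only at the initialization of a run, and then by $O(4^{-k})$. These increases have a finite sum, since $\sum_kk4^{-k}<\infty$. Each successful poll decreases $\varphi$ by more than $t^2$. So for fixed $j$, only finitely many polls with $t\ge2^{-j}$ are successful.

Consequently, for all large $k$, the first $j$ runs that follow $x^k$ stop in Step 1 without moving. Thus (5.1) holds with $x=x^k$ and $t=2^{-j}$. Passing to the limit along a subsequence gives

$$\mathcal F(z)\ge\mathcal F(x^*)-C_14^{-j}\qquad\text{for }z\in X,\ \|z-x^*\|<2^{-j-1},\ j\ge1.$$

Given $z\in X$ with $0<\|z-x^*\|<\frac14$, choose $j$ with $2^{-j-2}\le\|z-x^*\|<2^{-j-1}$. This gives the asserted inequality with $C=16C_1$. It implies $\mathcal F'(x^*;d)\ge0$ for all feasible directions $d$. □

For comparison, Ou, Paudice and Wang [21, Theorem 2] consider functions with Lipschitz continuous gradient on $[0,1]^n$, $n\ge4$. They show that deterministic methods need $\varepsilon^{-\omega}$ evaluations of value and gradient to find an $\varepsilon$-stationary point, up to logarithmic factors. The exponent in Theorem 5.2 is thus the optimal deterministic exponent of the smooth problem in these dimensions.

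## 6 Conclusion

The constant rank condition is usually imposed to make the solution function piecewise differentiable [18, 23]. Together with the other conditions of Assumption 1, it also yields the interpolation inequality (2.2). Because of this inequality, a leader who observes the follower's solution can compute the solution function, a global solution and B-stationary points approximately, at the rates known for deterministic methods on smooth problems. By Theorem 3.1 these rates are out of reach for methods which use only objective values, and also for problems without (CRCQ).

The results concern the number of lower level solves as the accuracy increases. The constants may be exponential in $n$, and they grow with the number of selection functions, which may be exponential in $p$. The histories in Theorem 4.5 are expensive to store. The midpoint rule of Remark 4.4 avoids them, at the price of one factor $\log(1/\varepsilon)$ in both main theorems. We have not treated coupling constraints or responses with a fixed noise level, and we have not determined the best exponent for randomized local methods.

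## References

1. Audet, C., Dennis, J.E. Jr.: Mesh adaptive direct search algorithms for constrained optimization. SIAM J. Optim. **17**, 188–217 (2006)
2. Bemporad, A., Filippi, C.: An algorithm for approximate multiparametric convex programming. Comput. Optim. Appl. **35**, 87–108 (2006)
3. Bogani, C., Gasparo, M.G., Papini, A.: Generating set search methods for piecewise smooth problems. SIAM J. Optim. **20**, 321–335 (2009)
4. Bubeck, S., Mikulincer, D.: How to trap a gradient flow. SIAM J. Comput. **53** (2024)
5. Cesaroni, E., Liuzzi, G., Lucidi, S.: Derivative-free bilevel optimization with inexact lower-level solutions. arXiv:2603.20759
6. Dempe, S.: A necessary and a sufficient optimality condition for bilevel programming problems. Optimization **25**, 341–354 (1992)
7. Diouane, Y., Kungurtsev, V., Rinaldi, F., Zeffiro, D.: Inexact direct-search methods for bilevel optimization problems. arXiv:2307.09924
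8. Fischer, M., Paccagnan, D.: Black-box followers, white-box leaders: partial zeroth-order methods for MPECs. arXiv:2605.16685
9. Goldberg, P.W., Marmolejo-Cossío, F.J.: Learning convex partitions and computing game-theoretic equilibria from best-response queries. ACM Trans. Econ. Comput. **9** (2021)
10. Greenstein, D., Hallak, N.: Achieving directional-stationarity from a single random direction step. arXiv:2605.22045
11. Hager, W.W.: Lipschitz continuity for constrained processes. SIAM J. Control Optim. **17**, 321–338 (1979)
12. Jiang, Z., Bolognani, S.: Bi-ZOL: bilevel zeroth-order learning with nonsmooth responses. arXiv:2609.08021
13. Kornowski, G., Shamir, O.: Oracle complexity in nonsmooth nonconvex optimization. J. Mach. Learn. Res. **23** (2022)
14. Kornowski, G., Shamir, O.: An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. J. Mach. Learn. Res. **25** (2024)
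15. Letchford, J., Conitzer, V., Munagala, K.: Learning and approximating the optimal strategy to commit to. In: Algorithmic Game Theory (SAGT 2009), pp. 250–262. Springer, Berlin (2009)
16. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**, 285–318 (1988)
17. Llewellyn, D.C., Tovey, C., Trick, M.: Local optimization on graphs. Discrete Appl. Math. **23**, 157–178 (1989)
18. Luo, Z.-Q., Pang, J.-S., Ralph, D.: Mathematical Programs with Equilibrium Constraints. Cambridge University Press, Cambridge (1996)
19. Lu, S.: Implications of the constant rank constraint qualification. Math. Program. **126**, 365–392 (2011)
20. Mersha, A.G., Dempe, S.: Direct search algorithm for bilevel programming problems. Comput. Optim. Appl. **49**, 1–15 (2011)
21. Ou, W., Paudice, A., Wang, X.: Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959
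22. Popović, D., Teel, A.R.: Direct search methods for nonsmooth optimization. In: 43rd IEEE Conference on Decision and Control, vol. 3, pp. 3173–3178 (2004)
23. Ralph, D., Dempe, S.: Directional derivatives of the solution of a parametric nonlinear program. Math. Program. **70**, 159–172 (1995)
24. Rote, G.: The convergence rate of the sandwich algorithm for approximating convex functions. Computing **48**, 337–361 (1992)
25. Scholtes, S.: Introduction to Piecewise Differentiable Equations. Springer, New York (2012)
26. Vicente, L.N.: Worst case complexity of direct search. EURO J. Comput. Optim. **1**, 143–153 (2013)
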